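# Merging Junction Tree Cliques for Private Data Publication Is NP-Hard to Approximate within $k^{2-\delta}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A high-dimensional dataset can be published through noisy marginal tables on the cliques of a junction tree. Merging cliques saves privacy budget but enlarges the tables. Chen, Xiao, Zhang and Xu proved that finding the merging of least total variance is NP-hard. We determine the best approximation exponent for this problem. With $k$ cliques, a ratio of $k^{2-\delta}$ is NP-hard for every $\delta>0$, even if all attributes are binary and the junction tree is a star. The reduction is deterministic. A ratio of $O(k^2/\log^2k)$ is achievable in polynomial time, so the exponent is tight.

**Keywords:** Differential privacy, junction tree, marginal tables, hardness of approximation

## 1. INTRODUCTION

The full contingency table of a high-dimensional dataset is too large to release with useful accuracy. Chen, Xiao, Zhang and Xu [5] instead release marginals that cover the cliques of a junction tree. If the cliques are merged into $m$ clusters, each table entry receives Laplace noise of variance proportional to $m^2$. Fewer clusters mean less noise per entry, but more entries. Finding the best trade-off is their *OptimalMerging* problem.

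Their Theorem 5 states that OptimalMerging is NP-hard. Its proof uses disjoint cliques and prescribes the number of clusters. They then give a local optimization method without a proven ratio. This leaves open how close to the optimum an efficient algorithm can get. Merging nothing loses a factor of at most $k^2$, and we show that this is essentially the best possible guarantee.

There are two difficulties. First, a good cluster is a large family of sets with a small union. Standard PCP reductions do not make such families hard to find, because a solution can concentrate on a small part of the instance. Second, one good cluster is not enough: on positive instances, a few good clusters must cover *all* cliques.

**Contributions.** First, we strengthen the hardness theorem of [5] from exact optimization to approximation within $k^{2-\delta}$, under the same assumption P $\ne$ NP.

Second, our instances have binary attributes, a free number of clusters, and cliques that are exactly the maximal cliques of a connected triangulated graph.

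Third, we give an $O(k^2/\log^2k)$-approximation. We also show that the very large tables in our instances are unavoidable: for tables of size polynomial in $k$, the ratio drops to $O(\log^2k)$.

## 2. RELATED WORK

We know of no earlier inapproximability bound for OptimalMerging. Ding et al. [6] prove NP-hardness for a related selection problem on data cubes and approximate it in time polynomial in the number of cuboids. The threshold mechanism with which [5] learns its graph was later shown not to be differentially private [11, 17]. That does not affect OptimalMerging, whose input is only the cliques and the domain sizes.

Finding many sets with a small union is the bipartite expansion problem. Khot and Saket [10], building on Khot [9], prove a strong gap for it assuming that NP has no subexponential algorithms. Manurangsi [12] obtains near-linear gaps for biclique problems from the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP.

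The work closest to ours in technique is OpenAI's proof of constant-factor hardness for uniform sparsest cut [13], which has been applied to treewidth [4] and densest subgraph [14]. The plan of our Sections 4.1–4.3 comes from [13]. It encodes tables by matrix minors along rank-one directions, corrects them on most directions, decodes order-preserving valuations with prescribed means, and extracts such valuations from long conjunctions by an entropy argument. We prove the versions we need in full, including an extraction step that tolerates exponential loss. Section 4.4 adapts the combination of condensers and expander walks due to Zuckerman [18].

## 3. PROBLEM FORMULATION

### 3.1 Problem Statement

Each attribute has a domain of size at least two. For a set $C$ of attributes, $\mathrm{dom}(C)$ denotes the product of their domain sizes.

*Definition 1.* (OptimalMerging [5]) Given cliques $C_1,\dots,C_k$ and the domain sizes, partition the cliques into any number $m$ of clusters $CL_1,\dots,CL_m$ so as to minimize
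$$\mathrm{cost}=m^2\sum_{i=1}^m|CL_i|\cdot \mathrm{dom}\Big(\bigcup_{C\in CL_i}C\Big).$$

Here $|CL_i|$ counts cliques. With privacy budget $\epsilon_2$, the total noise variance is $8/\epsilon_2^2$ times the cost.

**THEOREM 1.** *For every $\delta>0$, it is NP-hard to approximate OptimalMerging within $k^{2-\delta}$. This holds even if all attributes are binary and the cliques are the maximal cliques of a connected triangulated graph that has a star as a junction tree.*

### 3.2 Codes, Condensers and Expanders

**THEOREM 2.** [13, Section 2] *Fix $\lambda\in(0,1)$ and a sufficiently large power $q$ of $4$. In time $2^{O(d)}$ one can construct a list of $O(d)$ nonzero vectors in $\mathbb F_q^d$, including the standard basis, such that every quadratic form vanishes either on the whole list or on at most a $\lambda$ fraction of it.*

This also follows from the explicit algebraic geometry codes of [16]. Take a $d$-dimensional subcode of a code of length $O(d)$ whose divisor has degree at most $\lambda/2$ times the length, and list the nonzero columns of a systematic generator matrix.

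**THEOREM 3.** [15, 18] *For all constants $\varepsilon,\alpha,s\in(0,1)$ there are a constant $D$ and polynomial-time maps $\{0,1\}^b\times[D]\to\{0,1\}^{b'}$, with $b'=\Theta(b)$, having the following property. If the first argument has min-entropy at least $\varepsilon b$ and the second is independent and uniform, the output is within statistical distance $s$ of a distribution of min-entropy at least $(1-\alpha)b'$.*

We use the linearity test of [3]: a map between finite abelian groups that violates additivity on a $\rho$ fraction of pairs differs from a homomorphism on an $O(\rho)$ fraction of points.

We also use explicit expanders [8]. For an absolute integer $l_0$ and every fixed $l$, one can construct a $2^{l_0l}$-regular multigraph on any number of vertices whose transition matrix $A$ is positive semidefinite with second eigenvalue at most $2^{-l}$. A random walk with uniform start satisfies two standard bounds (cf. [1]). If sets of density at most $\sigma$, where $\sigma\ge2^{-l}$, are prescribed at $u$ distinct times, then
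$$\Pr[\text{the walk is in each set at its time}]\le(2\sigma)^u.\tag{1}$$
For a single set $S$ of density $\sigma$,
$$\Pr[\text{the first }M\text{ vertices lie in }S]\ge\sigma^M.\tag{2}$$
For (1), a positive power of $A$ restricted to two such sets has norm at most $\sigma+2^{-l}$. For (2), apply Jensen's inequality to the spectrum of $A$ restricted to $S$, using $\mathbb E[1_S\cdot A1_S]\ge\sigma^2$.

## 4. OUR SOLUTION

We reduce from graph 4-colorability in five steps.

1. **Encode the coloring** by tables that have low degree along well-mixing lines.
2. **Form statements** about the tables, so that any consistent selection of the right density yields a coloring.
3. **Amplify the gap** by taking conjunctions.
4. **Obtain a covering gap**, with few good groups in one case and no large good group in the other.
5. **Build the junction tree.**

Fix a small constant $\lambda>0$. The conditions on $\lambda$ arise in Theorems 4 and 6 and do not involve the field size. Then fix $q>\max(7^5,1+1/\lambda)$ as in Theorem 2. Write $F=\mathbb F_q$, with trace $\mathrm{Tr}:F\to\mathbb F_2$. Constants in $O(\cdot)$ may depend on $\lambda$ and $q$, but never on the input graph.

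### 4.1 Encoding the Coloring

Pad the graph so that its vertex set is $\{0,1\}^d$. Let $\mathcal W$ be the multiset of matrices $c\,uu^T$, with $c\in F^*$ and $u$ in the list of Theorem 2, and let $V$ be its span. Then $\dim V=O(d)$, so $|V|$ is polynomial in the size of the graph. The space $V$ contains all diagonal matrices, and we identify vertices with 0/1 diagonal matrices.

We work with the spaces $V$, $V^2$ and $V^2\times F^h$. Their *directions* are $\mathcal W$, $\mathcal W^2$ and $\mathcal W^2\times F^h$, respectively, and are all nonzero. In each space, a nonzero linear form takes any given value on at most a $\lambda$ fraction of directions. For $V$ this follows from Theorem 2 and the random scalar $c$. For the products, condition on all components but one.

A *line* is a pair $(x,w)$ of a point and a direction, parametrized by $t\mapsto x+tw$ for $t\in F$. For a real function $f$, let $\bar f(x,w)$ be its average on the line. Then
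$$\mathbb E[\bar f^2]=\mathbb E[f(x)f(x+tw)]\le(\mathbb Ef)^2+\lambda\,\mathbb E[f^2].\tag{3}$$
Indeed, for a linear form $\psi$, the character $(-1)^{\mathrm{Tr}\,\psi(x)}$ is an eigenfunction of the step $x\mapsto x+tw$ with eigenvalue $\Pr[\psi(w)=0]$.

We first show that low degree along lines is locally testable. The proof uses local minimality, in the spirit of [7].

**THEOREM 4.** *Let $f$ map one of these spaces to an $F$-vector space and have degree at most $7$ on all but a $\rho$ fraction of lines. After changing $f$ on an $O(\rho)$ fraction of points and discarding an $O(\rho)$ fraction of directions, it has degree at most $7$ on every remaining line.*

PROOF. We may assume that $\rho$ is small. For a function $f'$, let $\mathrm{err}(x,w)$ be the least number of its values on the line that must change to give degree at most 7. Choose $f'$ and a set $\mathcal W'$ of directions minimizing
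$$\Psi=\mathbb E[1_{w\in\mathcal W'}\,\mathrm{err}(x,w)]+\lambda\Pr[f\ne f']+\lambda\Pr[w\notin\mathcal W'].$$
Since $\Psi\le q\rho$, both probabilities are $O(\rho)$, and we may assume that the second is at most $1/12$.

Call a line *bad* if $w\in\mathcal W'$ and $\mathrm{err}(x,w)>0$. In each direction, at most a $\lambda$ fraction of lines is bad, since otherwise discarding it would lower $\Psi$. Let $b\le\lambda$ be the overall fraction of bad lines. We show that $b=0$.

Fix a bad line $(x,w)$. A direction $w'$ defines a grid $x+sw+tw'$ with rows $(x+tw',w)$ and columns $(x+sw,w')$. Call $w'$ *calm* if $w'\in\mathcal W'$ and fewer than $q/3$ rows and fewer than $q/3$ columns are bad.

For calm $w'$, interpolate eight good rows by a polynomial of degree at most 7 in each of $s$ and $t$. It agrees with $f'$ on all good columns, and hence on all good rows. On any row or column it therefore differs from $f'$ in fewer than $q/3$ places, so it is the unique nearest polynomial there.

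Suppose that at least $2/3$ of the directions are calm. Choose a point $y$ of $(x,w)$ where $f'$ differs from the nearest polynomial, and correct that value. The error of the line through $y$ drops by one in every calm direction and rises by at most one in the others. Thus $\Psi$ changes by at most $\lambda-q/3<0$ divided by the number of points, contradicting minimality.

So at least $1/4$ of all directions lie in $\mathcal W'$ and are not calm. Averaging over bad lines gives
$$b/12\le\Pr[(x,w),(x+tw',w)\text{ bad}]+\Pr[(x,w),(x+sw,w')\text{ bad}].$$
The first term is at most $2\lambda b$, by (3) applied for each $w$. For the second, put $u(x)=\Pr_{w'}[(x,w')\text{ bad}]$. Cauchy–Schwarz and (3) bound it by $\sqrt{b\,\mathbb E[\bar u^2]}\le b\sqrt{2\lambda}$. For $\lambda\le10^{-3}$ this forces $b=0$. □

Write $[S]_X$ for the principal minor of $X$ indexed by $S\subseteq[d]$, with $[\emptyset]_X=1$. On diagonal matrices these are the multilinear monomials. Hence the adjacency function of the graph extends to a linear combination $\Gamma(X,Y)$ of the products $[S]_X[T]_Y$. Every minor is affine along every line, because the matrices in $\mathcal W$ have rank one. For $g:V\to F$, put
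$$R_g(X,Y)=\Gamma(X,Y)\big((g(X)+g(Y))^3+1\big).$$

The off-diagonal entries are linear forms on $V$. Choose a basis of their span. Let $e(X,Y)\in F^h$ list these basis forms and the polynomials $X_{ii}^2-X_{ii}$, followed by the same functions of $Y$. Then $h=O(d)$, and $e$ vanishes at pairs of vertices.

A *proof* consists of two tables, $g:V\to F$ and $H:V^2\times F^h\to F$. The second certifies that $R_g$ vanishes at pairs of vertices, as in the zero tests of [2]. The verifier makes all of the following checks, with uniformly random choices.

1. $g$ has degree at most 7 on a line.
2. $H(p,z)+H(p,z')=H(p,z+z')$, and $H(p,cz)=cH(p,z)$ for all $c\in F^*$.
3. $t\mapsto H(p+tw,z)$ has degree at most 7, for a line $(p,w)$ of $V^2$.
4. $H(p,z+e(p))-H(p,z)=R_g(p)$.

There are polynomially many random choices and a constant number $\nu$ of queries. Each query is uniform in its table.

**THEOREM 5.** *If the graph is 4-colorable, some proof is always accepted, and both of its tables have degree at most $7$ on all lines. Otherwise every proof is rejected with probability at least an absolute positive constant.*

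PROOF. Take a proper coloring with colors in $\mathbb F_4\subseteq F$, and extend it to a combination $g$ of principal minors. Then $R_g$ vanishes at pairs of vertices and is a combination of products of five principal minors.

Work modulo the components of $e$. Expansion along row $i\in S$ gives $[S]\equiv X_{ii}[S-i]$. For $i\in T\setminus S$ we obtain
$$[S][T]\equiv X_{ii}[S][T-i]\equiv[S+i][T-i],$$
and for $i\in T\cap S$ we obtain
$$[S][T]\equiv X_{ii}^2[S-i][T-i]\equiv X_{ii}[S-i][T-i]\equiv[S][T-i].$$
In each step, the multipliers of the components of $e$ are combinations of products of at most three minors, counting entries as minors. Summing the steps gives $[S][T]\equiv[S\cup T]$ with multipliers of the same kind.

Merging minors in this way yields
$$R_g=\langle e,Q\rangle+\sum_{S,T}c_{S,T}[S]_X[T]_Y,$$
where each component of $Q$ is a combination of products of at most six minors. The last sum vanishes at all pairs of vertices, so all $c_{S,T}$ are zero. Now $H(p,z)=\langle z,Q(p)\rangle$ has the required properties.

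Conversely, suppose that a proof is rejected with small probability $\rho$. Apply the linearity test to each $H(p,\cdot)$. When check 2 rarely fails at $p$, the resulting additive map $\psi$ is $F$-linear, because each additive map $z\mapsto\psi(cz)-c\psi(z)$ vanishes on more than half of its domain. So there is a function $Q$ with $H(p,z)=\langle z,Q(p)\rangle$ outside an $O(\rho)$ fraction of pairs.

If $Q$ has degree above 7 on a line, so does $\langle z,Q\rangle$ for at least half of all $z$. By check 3, this happens on an $O(\rho)$ fraction of lines. By check 4, $R_g=\langle e,Q\rangle$ outside an $O(\rho)$ fraction of points.

Correct $g$ and $Q$ by Theorem 4. The function $R_g-\langle e,Q\rangle$ now has a support of density $\sigma=O(\rho)$, and has degree at most 23 on all lines in at least half of the directions. Applying (3) to the support gives
$$\tfrac12(1-23/q)\,\sigma\le\sigma^2+\lambda\sigma.$$
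For small $\rho$ this forces $\sigma=0$. Hence $(g(X)+g(Y))^3=1$ on every edge, that is, $g(X)+g(Y)\in\mathbb F_4^*$. Composing $g$ with a linear projection of $F$ onto $\mathbb F_4$ gives a proper coloring. □

### 4.2 Forming Statements

We form polynomially many *statements* about a proof. Statements with different descriptions are regarded as different. There are eight types, and type $j$ has a target density $p_j$. Type 1 is the single statement $\top$, which is always true, and $p_1=1$.

Each table $f\in\{g,H\}$ contributes three types.

- A *literal* $(x,c,\alpha)$, with $c\in F$ and $\alpha\in\mathbb F_2$, says that $\mathrm{Tr}(cf(x))=\alpha$. The target is $1/2$.
- An *AND* is given by a line $(x,w)$, ten *positions* $a_i=(t_i,c_i)\in F^2$ and ten bits $\alpha_i$. It is the conjunction of the literals $(x+t_iw,c_i,\alpha_i)$. The target is $2^{-10}$.
- An *OR* has the same data and is the disjunction. The target is $1-2^{-10}$.

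Finally, a *view* consists of a random choice of the verifier and $\nu$ field elements, and says that these are the answers to its queries. The target is $q^{-\nu}$.

Put $\phi(t,c)=(c,ct,\dots,ct^7)\in F^8$. Two tuples $\mathbf a,\mathbf b$ of ten positions *match* if $\sum\phi(a_i)=\sum\phi(b_i)$. Let $\preceq$ be the reflexive and transitive closure of the following implications.

- An AND implies its literals, and a literal implies every OR containing it.
- An AND $(\mathbf a,\alpha)$ implies an OR $(\mathbf b,\alpha')$ on the same line if the tuples match and $\sum\alpha_i\ne\sum\alpha_i'$.
- A view that answers $v$ at $x$ implies $(x,c,\mathrm{Tr}(cv))$ for all $c$.
- A rejecting view implies everything, and everything implies $\top$.

A set of statements is *closed* if it contains everything implied by each of its members.

**THEOREM 6.** *There is an absolute $\eta>0$ with the following property. If the graph is 4-colorable, some closed set has density exactly $p_j$ in every type $j$. Otherwise no closed set has density within $\eta$ of $p_j$ in every type.*

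PROOF. For the first claim, take the statements that are true of the proof in Theorem 5. Their densities are exact. Only the second implication needs checking. Since the table has degree at most 7 on the line, its trace bits at matching tuples have equal sums. If the AND is true and the OR is false, these sums are $\sum\alpha_i$ and $\sum(\alpha'_i+1)=\sum\alpha_i'$, a contradiction.

For the second claim, take a closed set with densities within $\eta$ of the targets. Call its members *alive* and all other statements *dead*. Fix a table, and let $\theta(x,c)\in\{-1,0,1\}$ be the number of alive literals $(x,c,\cdot)$ minus one. Put $\xi=\Pr[\theta\ne0]$. We first prove that $\xi=O(\eta)$.

On a line $\ell$, regard $\theta$ as a function of the position. Let $\theta_\ell$ be its mean and $\xi_\ell$ the density of its support. We have $|\mathbb E\theta|\le2\eta$, so (3) gives
$$\mathbb E[\theta_\ell^2]\le4\eta^2+\lambda\xi.\tag{4}$$

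Choose $\ell$ and $\mathbf a$ uniformly. The expected number of $\alpha$ for which all ten literals are alive is
$$\mathbb E(1+\theta_\ell)^{10}\le1+2^{10}\lambda\xi+O(\eta).$$
These $\alpha$ include those of the alive ANDs, whose expected number is at least $1-O(\eta)$. So the probability that some dead AND on $(\ell,\mathbf a)$ has only alive literals is at most $2^{10}\lambda\xi+O(\eta)$. The same argument with $-\theta$ bounds the probability that some alive OR has only dead literals.

Now choose $\mathbf b$ uniformly among the tuples matching $\mathbf a$. Its marginal distribution is also uniform. Call the outcome a *conflict* if $\theta\ge0$ on $\mathbf a$, $\theta\le0$ on $\mathbf b$, and $\theta\neq0$ at one or more of the twenty positions. In a conflict we can choose alive literals on $\mathbf a$ and dead literals on $\mathbf b$, using the free bit at a nonzero position to make the parities differ. By closure, the AND is dead or the OR is alive. Thus
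$$\Pr[\text{conflict}]\le2^{11}\lambda\xi+O(\eta).\tag{5}$$

For a lower bound, fix $\ell$. For a set $P$ of positions and a character $\chi:F^8\to\{\pm1\}$, put $\hat P(\chi)=\mathbb E_a[1_P(a)\chi(\phi(a))]$. If $P=F^2$ and $\chi\ne1$, this is the fraction of roots of a nonzero polynomial of degree at most 7, so it lies in $[0,7/q]$. By Fourier inversion, $\sum\phi(a_i)$ takes each value with probability at most
$$q^{-8}\big(1+q^8(7/q)^{10}\big)\le2q^{-8}.$$
It follows that $\sum_\chi\hat P(\chi)^{10}\le2$ for every $P$. It also follows that the twenty positions lie in prescribed sets $P_1,\dots,P_{20}$ with probability at least
$$\tfrac12\sum_\chi\prod_{i=1}^{20}\hat P_i(\chi).\tag{6}$$

Suppose that $|\theta_\ell|\le1/2$. Then $P=\{\theta\ge0\}$ and $N=\{\theta\le0\}$ have density at least $1/4$. By symmetry, assume that $U=\{\theta=1\}$ has density $u\ge\xi_\ell/2$. We prescribe $N$ at all positions of $\mathbf b$ and distinguish two cases.

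- If $\xi_\ell\ge1/10$, prescribe $U$ twice and $P$ eight times on $\mathbf a$. All terms of the sum in (6) are nonnegative, and the trivial character contributes at least $20^{-2}4^{-18}$.
- If $\xi_\ell<1/10$, prescribe $U$ once and $P$ nine times. The trivial character contributes at least $0.9^{19}u>0.13u$. For the others, $|\hat P|\le7/q+1/10\le1/5$, so together they contribute at most $2\cdot5^{-9}u$ in absolute value.

In both cases a conflict has probability at least $c_0\xi_\ell$, where $c_0>0$ does not depend on $\lambda$ or $q$. By (4), at most a $4\lambda\xi+16\eta^2$ fraction of lines has $|\theta_\ell|>1/2$. Comparing with (5),
$$c_0(1-4\lambda)\xi\le2^{11}\lambda\xi+O(\eta).$$
For small enough $\lambda$ this gives $\xi=O(\eta)$.

Call a point $x$ *clean* if $\theta(x,c)=0$ for all $c$. In each table, all but an $O(\eta)$ fraction of points are clean. At a clean point, at most one $v\in F$ has all literals $(x,c,\mathrm{Tr}(cv))$ alive. Define a proof by taking this value where it exists and zero elsewhere.

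A random choice of the verifier has $1-O(\eta)$ alive views in expectation. Choices that query an unclean point contribute $O(\eta)$ to this. For any other choice, an alive view must give the answers of our proof. No rejecting view is alive, since otherwise all literals would be. So the proof is accepted with probability $1-O(\eta)$. For small $\eta$, Theorem 5 shows that the graph is 4-colorable. □

### 4.3 Amplifying the Gap

The *profile* $\kappa$ of an $r$-tuple of statements counts its entries of each type. Let $\mathcal Y_\kappa$ be the set of tuples with profile $\kappa$, and put $p^\kappa=\prod_jp_j^{\kappa_j}$. Write $t\preceq y$ if some permutation of the tuple $t$ implies $y$ entry by entry. For a set $S$ of tuples, let $S^\uparrow=\{y:t\preceq y\text{ for some }t\in S\}$.

Put $\pi_j=p_j/\sum_ip_i$. We consider only those $r$ for which $\kappa^*=r\pi$ is integral.

**THEOREM 7.** *There is an absolute $\tau>0$ such that the following holds for all $r$ above an absolute constant. If the graph is not 4-colorable and $S\subseteq\mathcal Y_{\kappa^*}$ has density at least $2^{-\tau r}p^{\kappa^*}$, then $S^\uparrow$ has density greater than $2^{\tau r}p^\kappa$ in some $\mathcal Y_\kappa$.*

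PROOF. Suppose not. Let $\mu$ choose a uniform type and then a uniform statement of that type. Put $\bar p=\frac18\sum_jp_j$, and let $\mathrm{Mult}(\kappa)$ be the probability of profile $\kappa$ under $\pi^r$. Then
$$\mu^r(\mathcal Y_\kappa)\,p^\kappa=\bar p^{\,r}\,\mathrm{Mult}(\kappa).$$
Since $\kappa^*$ is the most likely profile, $Z=\mu^r(S^\uparrow)$ satisfies
$$2^{-\tau r}(r+1)^{-8}\,\bar p^{\,r}\le Z\le2^{\tau r}\bar p^{\,r}.$$

Draw $X$ from $\mu^r$ conditioned on $S^\uparrow$. Its entries are exchangeable, and the law of its sequence of types is pointwise at most $2^{2\tau r}(r+1)^8$ times $\pi^r$.

Fix a small constant $\zeta>0$ and put $r_0=\lceil\zeta r\rceil$. Under $\pi^r$, the empirical distribution of the last $r_0$ types is within $\ell_1$-distance $\zeta/2$ of $\pi$, except with probability $e^{-\Omega(\zeta^3r)}$. Choose $\tau$ to be a small multiple of $\zeta^3$, and $r$ large. Then the expected distance for $X$ is at most $\zeta$. Let $\pi^{(i)}$ be the law of the type of $X_i$ given the prefix $X_{<i}$. Exchangeability and convexity give
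$$\mathbb E\|\pi^{(i)}-\pi\|_1\le\zeta\qquad(i\le r-r_0).\tag{7}$$

For a statement $A$, let $f_i(A)=\Pr[X_i=A\mid X_{<i}]/\mu(A)$. This is proportional to the probability that a random completion of $(X_{<i},A)$ lies in $S^\uparrow$. It is therefore monotone under $\preceq$, and in particular $f_i\le f_i(\top)=8\pi_1^{(i)}\le8$. The chain rule for relative entropy gives
$$\sum_{i=1}^r\mathbb E\,\mathbb E_\mu[f_i\ln f_i]=\ln(1/Z)\ge r\ln(1/\bar p)-\tau r.$$
Each term is at most $\ln8$, so some term with $i\le r-r_0$ is at least $\ln(1/\bar p)-O(\zeta)$.

On the other hand, $8\pi_1=1/\bar p$. Jensen's inequality and (7) thus give $\mathbb E\ln f_i(\top)\le\ln(1/\bar p)+O(\zeta)$. Subtracting,
$$\mathbb E\,\mathbb E_\mu\big[f_i\ln(f_i(\top)/f_i)\big]=O(\zeta).$$
The inner expectation is nonnegative. We can therefore fix a prefix for which both it and $\|\pi^{(i)}-\pi\|_1$ are $O(\zeta)$.

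Put $v=f_i/f_i(\top)\in[0,1]$. Since $f_i(\top)\ge\mathbb E_\mu f_i=1$, we have
$$\mathbb E_\mu[v(1-v)]\le\mathbb E_\mu[v\ln(1/v)]=O(\zeta).$$
The mean of $v$ on type $j$ is $\pi^{(i)}_j/\pi^{(i)}_1=p_j+O(\zeta)$. Rounding $v$ to 0 or 1 changes it by at most $2v(1-v)$. So the closed set $\{v\ge1/2\}$ has density $p_j+O(\zeta)$ in every type. For small $\zeta$ this contradicts Theorem 6. □

We now obtain a gap of the kind studied in [10]. An instance consists of *terms* and *probes*, and each probe *blocks* some of the terms. A probe *misses* a set of terms if it blocks none of them.

**THEOREM 8.** *There is an absolute $\omega\in(0,1]$ such that, for every $\gamma>0$, there are a rational $\beta\in(0,\gamma)$ and a polynomial-time reduction with the following properties.*

- *If the graph is 4-colorable, some set of terms of density $\beta$ is missed by at least a $1-\gamma$ fraction of probes.*
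- *Otherwise, every set of terms of density at least $\beta^{1+\omega}$ is missed by at most a $\gamma$ fraction of probes.*

PROOF. The terms are the tuples in $\mathcal Y_{\kappa^*}$, and $\beta=p^{\kappa^*}$. Since $\beta$ is the $r$th power of an absolute constant below one, $\beta^\omega\ge2^{-\tau r}$ for some absolute $\omega\in(0,1]$.

A probe is any choice, for each $\kappa$, of a sequence of $\lfloor2^{-\tau r/2}/p^\kappa\rfloor$ members of $\mathcal Y_\kappa$. It blocks $t$ if it contains some $y\succeq t$. For constant $r$ the construction takes polynomial time.

In the first case, take the terms whose entries all lie in the closed set of Theorem 6. A probe that blocks one of them contains a tuple with all entries in that set. This has probability at most $(r+1)^82^{-\tau r/2}$.

In the second case, let $S$ be the given set and take $\kappa$ from Theorem 7. Then $p^\kappa<2^{-\tau r}$, so a random probe contains at least $2^{-\tau r/2}/(2p^\kappa)$ independent members of $\mathcal Y_\kappa$. They all avoid $S^\uparrow$ with probability at most $\exp(-2^{\tau r/2}/2)$.

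Both bounds and $\beta$ are below $\gamma$ for a large enough constant $r$. □

### 4.4 Obtaining a Covering Gap

We combine probes into sequences. In the colorable case, we will group the sequences by the coordinates at which their probes fail. They must be short, so that there are few groups, and very few of them may fail at many coordinates.

**THEOREM 9.** *For all $s,\varepsilon\in(0,1)$ there are $\gamma_0,c_1>0$ with the following property. Given a large $N$, one can construct in time $\mathrm{poly}(N)$ a list of $n\ge N$ sequences in $[N]^M$, where $c_1\log_2n\le M\le\varepsilon\log_2n$. For any sets $B_1,\dots,B_M\subseteq[N]$ of density at most $\gamma_0$, at most $n^\varepsilon$ sequences have their $j$th entry in $B_j$ for $sM$ or more indices $j$.*

PROOF. Apply Theorem 3 with entropy rate $\varepsilon$, error $s/8$ and $\alpha=s/(24l_0)$. Choose $b=\Theta(\log N)$ so that $n=2^b$ and $2^{\lfloor b'/2\rfloor}$ are at least $N$. Take the expander on $[N]$ with a constant parameter $l\ge8/s$, and put $\gamma_0=2^{-l}$.

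Read a $b'$-bit string as a walk with $M_0=\lfloor b'/(2l_0l)\rfloor$ vertices. The first half, reduced modulo $N$, gives the start, and the second half gives the steps. For a uniform string, each start has probability at most $2/N$.

For each $b$-bit input, concatenate the walks of its $D$ outputs. This gives $n$ sequences of length $M=DM_0=\Theta(b)$. Since $D$ and $b'$ do not depend on $l$, a large $l$ ensures that $M\le\varepsilon b$.

Call an index $j$ a *hit* if the entry lies in $B_j$. Call a $b'$-bit string *heavy* if its walk, placed in at least one of the $D$ blocks, has $sM_0/2$ or more hits. By (1), the heavy strings have density at most
$$2D\cdot2^{M_0}(2\gamma_0)^{sM_0/2}\le2D\cdot2^{-slM_0/4}\le2D\cdot2^{-2\alpha b'}.$$
So any source of min-entropy at least $\varepsilon b$ yields a heavy output with probability at most $s/8+2D\,2^{-\alpha b'}<s/2$.

If a sequence has at least $sM$ hits, at least an $s/2$ fraction of its outputs is heavy. The uniform distribution on such inputs therefore has min-entropy below $\varepsilon b$. □

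The next instance consists of *items* and *tokens*, and each item blocks some tokens. For a set $I$ of items, $\mathrm{free}(I)$ is the number of tokens blocked by no member of $I$.

**THEOREM 10.** *For every $\varepsilon\in(0,1)$, a polynomial-time reduction produces $n$ items, a set of tokens and a positive integer $B$ with the following properties.*

- *If the graph is 4-colorable, all but at most $n^\varepsilon$ items can be partitioned into at most $n^\varepsilon$ groups $I$ with $\mathrm{free}(I)\ge B$.*
- *Otherwise, $\mathrm{free}(I)\le B/n$ whenever $|I|>n^\varepsilon$.*

PROOF. Put $s=\omega/8$, and take $\gamma_0,c_1$ from Theorem 9. Apply Theorem 8 with $\gamma\le\gamma_0$ so small that $(4\gamma^{\omega/2})^{c_1}\le1/2$. By duplicating probes, we may assume that their number $N$ is as large as needed. The items are the sequences of probes given by Theorem 9.

Place a constant-degree expander with second eigenvalue at most $\beta^2$ on the terms. Let $\Lambda$ be its number of walks with $M$ vertices. A token is such a walk $(t_1,\dots,t_M)$ together with a set $J\subseteq[M]$ of at most $sM$ *erased* indices. An item blocks the token if its $j$th probe blocks $t_j$ for some $j\notin J$. There are polynomially many tokens, because $M=O(\log n)$. Put $B=\lceil\beta^M\Lambda\rceil$.

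In the first case, let $S$ be the set of terms from Theorem 8. For each item, record the set $J$ of indices at which its probe does not miss $S$. By Theorem 9, $|J|<sM$ for all but $n^\varepsilon$ items. Group these items by $J$, which gives at most $2^M\le n^\varepsilon$ groups. A group blocks no token consisting of its own $J$ and a walk inside $S$. By (2), there are at least $B$ such tokens.

In the second case, let $|I|>n^\varepsilon$. Let $S_j$ be the set of terms not blocked by the $j$th probe of any item in $I$. Call $j$ *large* if $S_j$ has density at least $\beta^{1+\omega}$. For large $j$, let $B_j$ be the set of probes that miss $S_j$, which has density at most $\gamma$. For other $j$, let $B_j$ be empty.

Every item of $I$ has a hit at every large index. By Theorem 9, fewer than $sM$ indices are large. So for each $J$, at least $(1-2s)M$ indices are neither large nor erased. An unblocked token has $t_j\in S_j$ at all of them. Using (1) and $(1+\omega)(1-2s)\ge1+\omega/2$, we get
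$$\mathrm{free}(I)\le2^M\Lambda\,(2\beta^{1+\omega})^{(1-2s)M}\le\beta^M\Lambda\,(4\beta^{\omega/2})^M\le B/n.\qquad\square$$

### 4.5 Building the Junction Tree

PROOF OF THEOREM 1. We may assume that $\delta<1$. Apply Theorem 10 with $\varepsilon=\delta/5$ and $n$ large. Put $k=n+1$, $K=2kB$ and $L=2kn$, so that $LB=Kn$.

Create $L$ binary attributes for each token. The *hub* clique consists of all of these and $2K$ private binary attributes. The *leaf* clique of an item consists of the attributes of the tokens it blocks and $K$ private binary attributes. One further binary attribute, placed in every clique, makes the graph connected. It doubles all costs, so we omit it from the counts.

Join two attributes if they share a clique. Eliminating the private attributes first is a perfect elimination order, so the graph is triangulated. The private attributes also show that our $k$ cliques are exactly its maximal cliques. Any two leaves intersect inside the hub, so the star centered at the hub is a junction tree.

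Let $a$ be the number of attributes in the hub. A cluster consisting of the leaves of a set $I$ has
$$a-L\cdot\mathrm{free}(I)+K(|I|-2)\tag{8}$$
attributes. If it also contains the hub, it has $a+K|I|$.

Suppose that the input graph is 4-colorable. Make a cluster of each group from Theorem 10, and leave the hub and the remaining leaves as singletons. Then $m\le3n^\varepsilon$. By (8), every cluster except the hub has at most $a-K$ attributes. The cost is at most
$$9n^{2\varepsilon}(2^a+n2^{a-K})\le18\,n^{2\varepsilon}2^a.$$

Now suppose that it is not 4-colorable, and consider any merging. A cluster containing the hub and a leaf has at least $a+K$ attributes. So does a cluster of more than $n^\varepsilon\ge3$ leaves, by (8) and $L\cdot\mathrm{free}(I)\le K$. If either kind occurs, the cost is at least $2^{a+K}\ge k^22^a$. Otherwise $m\ge n^{1-\varepsilon}$, and the hub alone contributes at least $n^{2-2\varepsilon}2^a$ to the cost.

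The two bounds differ by a factor of at least $n^{2-4\varepsilon}/18$, which exceeds $k^{2-\delta}$ for large $n$. Every step of the reduction is deterministic and takes polynomial time for fixed $\delta$. □

## 5. APPROXIMATION GUARANTEES

Theorem 1 has the best possible exponent, and its instances need very large tables.

**THEOREM 11.** *OptimalMerging has a polynomial-time $O(k^2/\log^2k)$-approximation. If the cliques are the maximal cliques of a triangulated graph and $T=\max_i\mathrm{dom}(C_i)$, then merging nothing has ratio at most $\min\{k^2,\log_2^2(k^3T)\}$.*

PROOF. Write the optimal cost as $m_*^2\Sigma_*$, where $m_*$ is the number of clusters.

Split the cliques into $b=O(k/\log k)$ blocks of size $O(\log k)$. For each $m\le k$ and each block, use dynamic programming over subsets to minimize the sum in Definition 1 over partitions of the block into at most $m$ clusters. Combine the blocks, and return the best result over all $m$. Restricting the optimal clusters to the blocks enlarges no table. So for $m=m_*$ we obtain at most $bm_*$ clusters with sum at most $\Sigma_*$, and the ratio is at most $b^2$.

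Merging nothing costs $k^2\sum_i\mathrm{dom}(C_i)\le k^2\Sigma_*$, so its ratio is at most $(k/m_*)^2\le k^2$. It also shows that the optimal cost is at most $k^3T$. A triangulated graph has no more maximal cliques than vertices. Applied to the subgraph induced by a cluster of $j$ cliques, this shows that the cluster has at least $j$ attributes. Hence every optimal cluster satisfies $2^j\le k^3T$, and $k/m_*\le\log_2(k^3T)$. □

## 6. CONCLUSION

Unless P = NP, the best polynomial-time approximation ratio for OptimalMerging is $k^{2-o(1)}$. In the worst case, no efficient merging procedure improves on the guarantee of leaving the cliques unmerged by a fixed power of $k$. Stronger guarantees must use additional structure, such as small tables. For tables of size polynomial in $k$, we leave open whether the ratio $O(\log^2k)$ can be reduced to a constant.

## 7. REFERENCES

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5(1), 1995.

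[2] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[3] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 47(3), 1993.

[4] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[5] R. Chen, Q. Xiao, Y. Zhang, and J. Xu. Differentially private high-dimensional data publication via sampling-based inference. In *KDD*, 2015.

[6] B. Ding, M. Winslett, J. Han, and Z. Li. Differentially private data cubes: optimizing noise sources and consistency. In *SIGMOD*, 2011.

[7] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes. Locally testable codes with constant rate, distance, and locality. In *STOC*, 2022.

[8] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 43(4), 2006.

[9] S. Khot. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM J. Comput.*, 36(4), 2006.

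[10] S. Khot and R. Saket. Hardness of bipartite expansion. In *ESA*, 2016.

[11] M. Lyu, D. Su, and N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB*, 10(6), 2017.

[12] P. Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum k-cut from the small set expansion hypothesis. In *ICALP*, 2017.

[13] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.

[14] S. Rashkovits. Constant-factor hardness for densest k-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.

[15] R. Raz. Extractors with weak random seeds. In *STOC*, 2005.

[16] K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory*, 47(6), 2001.

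[17] J. Zhang, X. Xiao, and X. Xie. PrivTree: a differentially private algorithm for hierarchical decompositions. In *SIGMOD*, 2016.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
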